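\documentclass{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Many-Eyes and Sentinels Without Coordination:\\ In Scanning Models, Threat Orders Vigilance\\ but Group Size Need Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Animals in groups can spread vigilance across many eyes or leave it to a few sentinels. Pilgrim et al.\ traced this choice to the shape of the vigilance cost curve. In their simulations, rising predation threat can trigger a switch to sentinels, and does so earlier in cooperative groups. We ask which such trends hold for \emph{every} cost curve. We study their model when group members draw their vigilance independently from an evolutionarily stable distribution, and benefits come from scanning for predators with any distribution of approach times. At fixed group size, we prove that a higher threat never lowers any moment of vigilance, the highest level in use, or the frequency of maximally vigilant sentinels, and we give a sharp lower bound on the response. Cooperation has the same effect. We identify exactly which population averages, and which saturating benefit functions, obey this law. Group size obeys no such law. Any finite list of vigilance distributions, one for each group size from two upwards, is approximated by the stable populations of a single, finely tuned environment with concave costs. The familiar decline of vigilance with the size of selfish groups is restored when marginal costs are log-concave and threat does not grow with group size.
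\end{abstract}

\subsubsection*{Keywords}
collective vigilance $|$ sentinels $|$ group size effect $|$ public goods $|$ evolutionary stability $|$ total positivity

\section{Introduction}

An animal that looks out for predators also protects its companions \cite{pulliam}. Two expectations guide the study of this behaviour: individuals should be more watchful when predators are more dangerous, and less watchful when the group is larger \cite{elgar,ppc,mcnamara}. Both are usually derived for populations with a single level of vigilance. They are harder to interpret when some individuals act as sentinels \cite{bednekoff}, because more vigilance from one class then allows another to relax.

Pilgrim et al.\ \cite{pilgrim} placed many-eyes and sentinel behaviour in one model, in which convex costs of vigilance favour the first and concave costs the second. For an S-shaped cost curve, their simulated groups switch to sentinels as the threat grows, with cooperative groups switching before selfish ones. They also stress how difficult vigilance is to measure. This raises the question of what can be predicted when the cost curve is unknown. Could a different curve make sentinels disappear under greater threat, or appear in larger groups?

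Existing theory answers such questions for games with two actions, such as the volunteer's dilemma and its relatives \cite{diekmann,motro,pln}. The closest result is that of Pe\~na and N\"oldeke \cite{pn}: if payoffs do not depend directly on group size, larger groups have a smaller proportion of cooperators at stable polymorphisms. Vigilance can rise with group size if larger groups attract more predators \cite{ale}. With continuous effort, populations can split into coexisting types \cite{doebeli}, and the number, levels and frequencies of the types may all respond to the environment. General comparison theorems for mixed equilibria typically rely on efforts being complements \cite{che}, whereas vigilance efforts are substitutes. We know of no earlier result that orders these stable distributions for arbitrary costs.

Here we answer the question for groups whose members do not coordinate and whose benefits come from scanning. Threat and cooperation raise vigilance in a precise sense, whatever the cost curve (Theorem \ref{t:threat}). The bound, the measures of vigilance and the class of benefits in this result are each best possible (Theorem \ref{t:sharp}). In contrast, group size can produce approximately any sequence of vigilance distributions, even at constant threat (Theorem \ref{t:any}). The two-action group size effect therefore does not extend to graded vigilance in general. It does extend to log-concave marginal costs, which include the exponential cost family of \cite{pilgrim} (Theorem \ref{t:lc}).

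\section{A General Model of Uncoordinated Vigilance}

As in \cite{pilgrim}, a group has $N\ge2$ members with vigilances $v_i\in[0,V]$ and fitnesses
\begin{equation}
f_i=b(S)-c(v_i),\qquad S=\sum_i v_i .
\end{equation}
A \emph{cost curve} is any continuous, strictly increasing $c$ with $c(0)=0$.

\subsection{The Benefit of Collective Vigilance}

Write $b(S)=r(1-R(S))$, where $r>0$ is the predation threat and $R$ decreases continuously and strictly from $R(0)=1$ to $R(\infty)=0$. In the scanning model, a predator that needs time $\tau$ to approach goes unseen with probability $e^{-\tau S}$ \cite{pulliam}. We let $\tau$ have any probability distribution $\rho$ on $(0,\infty)$, so that
\begin{equation}
R(S)=\int e^{-\tau S}\,\rho(d\tau). \label{e:scan}
\end{equation}
We call these \emph{scanning benefits}. A fixed approach time gives the function $r(1-e^{-S})$ simulated in \cite{pilgrim}, and exponentially distributed times give $rS/(1+S)$. We assume Equation \ref{e:scan} everywhere except in Theorem \ref{t:sharp}(c).

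\subsection{Stable Populations}

The individuals in the main analysis of \cite{pilgrim} respond to each other's current vigilance. Ours do not. Each draws a level independently from a distribution $\mu$ on $[0,V]$, which may describe inherited types in randomly formed groups or a private random choice. If $S_-$ is the total vigilance of $N-1$ companions, the net gain from vigilance $v$ is
\begin{equation}
G_\mu(v)=B_\mu(v)-c(v),\qquad B_\mu(v)=\mathbb E\,[\,b(S_-+v)-b(S_-)\,].
\end{equation}
For scanning benefits,
\begin{equation}
B_\mu(v)=r\int(1-e^{-\tau v})\,\varphi_\mu(\tau)^{N-1}\rho(d\tau),\qquad \varphi_\mu(\tau)=\int e^{-\tau v}\mu(dv), \label{e:B}
\end{equation}
where $\varphi_\mu(\tau)$ is the chance that one companion misses a predator of type $\tau$.

A distribution $\mu$ is an \emph{equilibrium} if it is supported on the maximisers of $G_\mu$. It is an \emph{evolutionarily stable state} (ESS) \cite{smith} if, for every distribution $\nu\ne\mu$,
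\begin{equation}
\int G_{(1-\epsilon)\mu+\epsilon\nu}\;d(\mu-\nu)>0\quad\text{for all sufficiently small }\epsilon>0. \label{e:ess}
\end{equation}
With scanning benefits an equilibrium always exists, and it is an ESS exactly when it is the only equilibrium. This is so for every cost curve if the support of $\rho$ contains an interval (Lemma \ref{l:pot} in the SI).

\subsection{Measuring Vigilance}

We describe a population by its moments, its top level, and its frequency of \emph{sentinels}, by which we mean individuals at maximum vigilance:
\[
m_k(\mu)=\int v^k\,\mu(dv),\qquad t(\mu)=\max\supp\mu,\qquad x(\mu)=\mu(\{V\}).
\]
The first moment is the mean vigilance. Higher moments give more weight to the most watchful individuals, and as $k\to\infty$ we have $m_k^{1/k}\to t$ and $m_k/V^k\to x$. We write $\delta_v$ for a point mass at $v$.

\section{Results}

\subsection{Predation Threat in Selfish Groups}

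An individual's vigilance pays only when all $N-1$ companions miss the predator. If the threat rises from $r$ to $\tilde r$, her incentives are unchanged provided that each companion's chance of a miss is multiplied by
\begin{equation}
\theta=(r/\tilde r)^{1/(N-1)} .
\end{equation}
Turning a fraction $1-\theta$ of the population into perfect lookouts would achieve this. No perfect lookout is available, however, and the actual response may create new classes, remove old ones and make some less watchful. Nevertheless, in every moment it is at least as large as promoting a random fraction $1-\theta$ to the highest level already in use.

\begin{theorem}\label{t:threat}
Fix $N\ge2$, any cost curve and any distribution of approach times. Let $\mu$ and $\tilde\mu$ be ESSs at threats $r<\tilde r$. Then for every integer $k\ge1$,
\begin{equation}
m_k(\tilde\mu)\;\ge\;\theta\,m_k(\mu)+(1-\theta)\,t(\mu)^k\;\ge\;m_k(\mu). \label{e:main}
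\end{equation}
\end{theorem}

All proofs are in the SI. Taking $k=1$ and $k\to\infty$ gives three predictions that need no knowledge of the costs or the approach times:
\begin{itemize}
\item Mean vigilance never falls with threat. It rises strictly if $\mu$ uses more than one level.
\item The top level never falls: $t(\tilde\mu)\ge t(\mu)$.
\item The switch to sentinels is one-way. If $x(\mu)>0$, then $1-x(\tilde\mu)\le\theta\,(1-x(\mu))$. The chance that a group has no sentinel is then multiplied by at most $(r/\tilde r)^{N/(N-1)}$.
\end{itemize}

The theorem is exact in three respects.

\begin{theorem}\label{t:sharp}
\begin{enumerate}
\item[(a)] For any $N$ and $r<\tilde r$, Equation \ref{e:main} fails in some environment if $\theta$ is replaced by a smaller number.
\item[(b)] Fix $N$ and $V$, and let $f$ be continuous on $[0,V]$. Then $\int f\,d\tilde\mu\ge\int f\,d\mu$ in every instance of Theorem \ref{t:threat} if and only if $f(v)=\sum_{k\ge0}a_kv^k$ on $[0,V]$ with $a_k\ge0$ for all $k\ge1$.
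\item[(c)] If $R$ is not of the form in Equation \ref{e:scan}, then for $N=2$ there are a maximum vigilance $V$, a cost curve, and ESSs $\mu,\tilde\mu$ at threats $r<\tilde r$ such that $m_k(\tilde\mu)<m_k(\mu)$ for some $k$.
\end{enumerate}
\end{theorem}

Part (b) matters for measurement. An individual's chance of noticing a test stimulus shown for unit time, $1-e^{-v}$, is not of the stated form. Its population average can therefore fall as the threat rises, although mean vigilance cannot. In part (c) an environment may have several ESSs, and the statement concerns one at each threat.

\subsection{Cooperative Groups}

An uncoordinated cooperative group uses the common distribution that maximises mean fitness. This optimum, when unique, is the selfish ESS at threat $Nr$ (Lemma \ref{l:pot}). If the selfish ESS exists and the cooperative optimum is unique, Theorem \ref{t:threat} therefore compares them, with $\theta=N^{-1/(N-1)}$:
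\begin{itemize}
\item Every moment of vigilance is at least as high under cooperation.
\item If the selfish population has any sentinels, their frequency under cooperation exceeds $1-N^{-1/(N-1)}$, which is more than 16\% for $N=16$. Cooperation then divides the chance of having no sentinel by at least $N^{N/(N-1)}$.
\end{itemize}
In uncoordinated groups, the order of switching simulated in \cite{pilgrim} thus holds for every cost curve.

\subsection{Group Size}

Adding a companion might seem equivalent to lowering the threat. But a lower threat discounts all predators equally, whereas an extra companion mostly removes the danger from those that are easy to see. This shifts the balance between the predator types that support different levels of vigilance.

Two predator types are enough to reverse the expected trend in sentinels. In Materials and Methods we give an environment with $V=5$ and constant threat in which the ESSs are
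\begin{equation}
\mu_2=0.2\,\delta_1+0.8\,\delta_3\ \text{ for pairs},\qquad \mu_3=0.9\,\delta_1+0.1\,\delta_5\ \text{ for triples}. \label{e:ex}
\end{equation}
Sentinels appear only in the larger groups. With more predator types, the response to group size can be prescribed almost freely.

\begin{theorem}\label{t:any}
Fix $M\ge3$, positive threats $r_2,\dots,r_M$, and $0<\epsilon<1$. Let $\nu_2,\dots,\nu_M$ be any probability distributions with finite support in $(0,V]$. There are a distribution $\rho$ with finitely many approach times and a smooth, strictly concave cost curve $c$ such that, for each $N=2,\dots,M$, groups of size $N$ at threat $r_N$ have an ESS $\mu_N$ with
\[
\mu_N\ge(1-\epsilon)\,\nu_N\quad\text{as measures}.
\]
\end{theorem}

The same $\rho$ and $c$ serve for all group sizes, and each $\mu_N$ is the only equilibrium. For example, at constant threat, over 99\% of individuals can be sentinels at every odd size up to $M$, while over 99\% keep the same low lookout at every even size. The permitted targets are weakly dense, so any distributions on $[0,V]$ can be approximated. Since the $r_N$ are arbitrary, the result also covers dilution of risk and cooperative groups.

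\subsection{Extensions}

A condition on the shape of costs restores the group size effect. It concerns the logarithm of the marginal cost, and is met by $c(v)=(e^{\alpha v}-1)/\alpha$ for either sign of $\alpha$, and by logistic S-shaped curves.

\begin{theorem}\label{t:lc}
Suppose that $c$ is differentiable on $(0,V)$, with $c'>0$ and $\log c'$ concave. For any distribution of approach times, every ESS has the form $(1-x)\delta_a+x\delta_V$. If $\mu$ and $\tilde\mu$ are ESSs at sizes $N<\tilde N$ and threats $r\ge\tilde r$, then $m_k(\tilde\mu)\le m_k(\mu)$ for every $k\ge1$. In particular, neither mean vigilance nor sentinel frequency rises with group size.
\end{theorem}

Such populations contain at most one class of foragers and one of sentinels. Unlike in two-action games, the foragers' level $a$ is itself free to evolve.

Theorem \ref{t:threat} does not extend to groups that assign roles. Take a coordinated cooperative pair with $V=3$, $b(S)=r(1-e^{-S})$ and $c(v)=v+\frac12\dist(v,\{0,2,3\})$. Total fitness is at most $2b(S)-S$, which peaks at $S=\log 2r$, and equality requires both levels to lie in $\{0,2,3\}$. The optimum is therefore $(0,3)$ at $r=e^3/2$ and $(2,2)$ at $r=e^4/2$. Here a greater threat removes the sentinel.

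\section{Discussion}

Threat and group size are often treated as opposing influences on a single level of vigilance. In uncoordinated groups with scanning benefits, the two predictions have different standing. The effect of threat holds for every cost curve and comes with a numerical bound. If sentinels are present, for instance, doubling the threat must at least halve the proportion of groups without one. The effect of group size needs an assumption about costs, much as aggregate demand in economics is almost unrestricted without assumptions about preferences \cite{debreu}.

Theorem \ref{t:any} limits what can be deduced from the model. It does not suggest that erratic group size effects are common. Its environments are finely tuned, their approach times span many orders of magnitude, and the selection that holds the prescribed frequencies in place is very weak. Theorem \ref{t:threat} shows that no such tuning can reverse the effect of threat.

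Our results compare stable states and do not describe how populations reach them. They assume identical individuals, fully shared detection and one group size within each population. We have shown that log-concave marginal costs are sufficient for the group size effect, but have not characterised all the costs for which it holds.

\section{Materials and Methods}

Several examples need a cost curve with prescribed best replies. Given a continuous, strictly increasing function $C$ and a finite set $Y\subset[0,V]$, we use
\begin{equation}
c(v)=C(v)+\tfrac12\dist\big(C(v),C(Y)\big)-\text{const}, \label{e:cost}
\end{equation}
with the constant chosen so that $c(0)=0$. This is a cost curve, and $C-c$ is maximised exactly on $Y$.

For Equation \ref{e:ex}, take $r=7$ and approach times $\log2$ and $\log4$ with probabilities $4/7$ and $3/7$. At these times $\varphi_{\mu_2}$ equals $1/5$ and $1/16$, and $\varphi_{\mu_3}$ equals $29/64$ and $461/2048$. Let $C_N(v)=B_{\mu_N}(v)-B_{\mu_N}(1)$, computed at size $N$. Then
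\[
C_3(v)-C_2(v)=4\Big[\big(\tfrac{29}{64}\big)^2-\tfrac15\Big]\big(\tfrac12-2^{-v}\big)+3\Big[\big(\tfrac{461}{2048}\big)^2-\tfrac1{16}\Big]\big(\tfrac14-4^{-v}\big).
\]
This is zero at $v=1$, about $-0.00034$ at $v=3$, and about $0.00114$ at $v=5$. Apply Equation \ref{e:cost} with $C=\max(C_2,C_3)$ and $Y=\{1,3,5\}$. The best replies are exactly $\{1,3\}$ in pairs and $\{1,5\}$ in triples, so both distributions are ESSs by Lemma \ref{l:pot}.

\section{Supplementary Information - Detailed Analysis for Predation Threat}

We use two classical forms of the rule of signs \cite{karlin,ks}. Zeros are counted with multiplicity.
\begin{itemize}
\item[(Z1)] A non-zero function $\sum_jp_j(v)e^{-\tau_jv}$, where the $\tau_j$ are real and the polynomials $p_j$ have $\ell$ coefficients in total, has at most $\ell-1$ real zeros.
\item[(Z2)] Let $\eta$ be a non-zero finite signed measure on $[0,\infty)$ with bounded support. Suppose that $[0,\infty)$ splits into $q+1$ intervals (single points allowed) on each of which $\eta$ has one sign. Then $\int e^{-\tau v}\eta(d\tau)$ has at most $q$ real zeros.
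\end{itemize}
Sign counting was applied to two-action games in \cite{pln}. Bounding an integral by interpolating its integrand is the Chebyshev--Markov method \cite{ks}. Our step is to take the interpolation nodes and exponents from a comparison of two equilibria, in which the cost curve cancels.

\subsection{Evolutionarily Stable States}

The following is a standard convex potential argument (compare \cite{sandholm,jabin}). Put
\[
\Phi_r(\mu)=\frac rN\int\varphi_\mu^N\,d\rho+\int c\,d\mu .
\]
Call $\rho$ \emph{regular} if its support is bounded and contains an interval.

\begin{lemma}\label{l:pot}
\begin{enumerate}
\item[(i)] Equilibria exist and are the minimisers of $\Phi_r$. A distribution is an ESS if and only if it is the unique minimiser. Cooperative optima are the minimisers of $\Phi_{Nr}$.
\item[(ii)] An equilibrium $\mu$ is an ESS if $\supp\rho$ contains an interval, or if $\rho$ has $m$ atoms and $G_\mu$ has at most $m+1$ maximisers.
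\item[(iii)] For each $\rho$ there are regular $\rho_j$ such that, at every $N$ and $r$ where $\rho$ has an ESS, the ESSs for $\rho_j$ converge weakly to it.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) $\Phi_r$ is convex and continuous on the weakly compact set of distributions. The integral in Equation \ref{e:ess} is the derivative in $\epsilon$ of $\Phi_r((1-\epsilon)\mu+\epsilon\nu)$. It is non-negative at $\epsilon=0$ for all $\nu$ exactly when $\mu$ is an equilibrium, and by convexity exactly when $\mu$ is a minimiser. Again by convexity, it is positive at small $\epsilon>0$ for every $\nu\ne\mu$ exactly when $\mu$ is the unique minimiser. Mean fitness equals $r-\Phi_{Nr}(\mu)$.

(ii) Since $z^N$ is strictly convex for $z\ge0$, all minimisers have the same $\varphi$ on $\supp\rho$, and hence the same $G$. In the first case, analyticity and uniqueness of Laplace transforms show that they coincide. In the second, the difference of two of their transforms is a sum of at most $m+1$ exponentials. It vanishes at the $m$ atoms and at $\tau=0$, so it is zero by (Z1).

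(iii) Take regular $\rho_j\to\rho$ in total variation. The potentials converge uniformly, so every limit point of their minimisers minimises $\Phi_r$.
\end{proof}

\subsection{An Interpolation Lemma}

\begin{lemma}\label{l:int}
Let $f(v)=v^k$ with $k\ge1$ an integer, let $0\le y_1\le\dots\le y_p$, and put $P(v)=\prod_j(v-y_j)$. For any distinct $\tau_1,\dots,\tau_{p-1}>0$ there is a function $g(v)=g_\infty+\sum_ia_ie^{-\tau_iv}$ such that
\[
g(y_j)=f(y_j)\ \text{ for all }j,\qquad (f-g)P\ge0\ \text{ on }[0,\infty),\qquad g_\infty\ge f(y_p).
\]
\end{lemma}

\begin{proof}
Let $E_j$ be the span of $1,e^{-\tau_1v},\dots,e^{-\tau_{j-1}v}$. By (Z1), Hermite interpolation at $j$ nodes has a unique solution in $E_j$. Let $g\in E_p$ interpolate $f$ at the $y_j$.

The operator $A=\partial\prod_i(\partial+\tau_i)$ annihilates $E_p$. Since $\partial+\tau=e^{-\tau v}\partial\,e^{\tau v}$, Rolle's theorem shows that if a smooth function $h$ has $p+1$ zeros in an interval, then $Ah$ has a zero there. Let $\omega$ be the identity function minus its interpolant. Then $A\omega=\prod_i\tau_i>0$, so $\omega$ has exactly the zeros of $P$, with the same multiplicities. As $\omega(v)\to+\infty$ when $v\to\infty$, it has the sign of $P$.

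Given $v\ge0$ other than a node, choose $\lambda$ with $f(v)-g(v)=\lambda\omega(v)$. Then $f-g-\lambda\omega$ has $p+1$ zeros in $[0,\infty)$, so $\lambda\prod_i\tau_i=Af(\xi)$ for some $\xi\ge0$. All derivatives of $f$ are non-negative at $\xi$. Hence $\lambda\ge0$, which proves $(f-g)P\ge0$.

For the last claim, first let the nodes be distinct. Let $g_j\in E_j$ interpolate $f$ at the $j$ largest nodes, so that $g_1=f(y_p)$ and $g_p=g$. By (Z1), the difference $g_{j+1}-g_j$ is either identically zero, or has simple zeros at these $j$ nodes and no other zeros. At $y_{p-j}$ it equals $f-g_j$, which by the previous paragraph is zero or has sign $(-1)^j$. It is therefore non-negative to the right of $y_p$. Summing over $j$ and letting $v\to\infty$ gives $g_\infty\ge f(y_p)$.

Repeated nodes follow by continuity. Written in divided differences, the interpolation conditions form an invertible linear system that depends continuously on the nodes.
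\end{proof}

\subsection{Proof of Theorem \ref{t:threat}}

Moments are continuous under weak convergence, and $t$ is lower semicontinuous. By Lemma \ref{l:pot}(iii) we may therefore assume that $\rho$ is regular and carried by $(0,T]$. Tildes denote quantities at threat $\tilde r$.

\emph{The exponents.} The signed measure $\sigma=\tilde\mu-\theta\mu$ has transform $\tilde\varphi-\theta\varphi$. This is an entire function with value $1-\theta>0$ at zero. It therefore has finitely many distinct zeros $\tau_1,\dots,\tau_q$ in $(0,T]$, possibly none.

\emph{The nodes.} Compare the fitness shortfalls of level $v$ in the two populations:
\[
D(v)=\big[\max\tilde G-\tilde G(v)\big]-\big[\max G-G(v)\big].
\]
Then $D\le0$ on $\supp\tilde\mu$ and $D\ge0$ on $\supp\mu$. The cost cancels, so for some constant $d$,
\[
D(v)=-d+\tilde r\int e^{-\tau v}\big[\tilde\varphi^{N-1}-(\theta\varphi)^{N-1}\big]\rho(d\tau).
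\]
This formula extends $D$ to the real line, with $D(\infty)=-d$. The bracket has the sign of $\tilde\varphi-\theta\varphi$. It is positive near $\tau=0$, and by regularity it does not vanish $\rho$-almost everywhere. Treat $-d$ as an atom at $\tau=0$. By (Z2), $D$ has at most $q+1$ real zeros, and at most $q$ if $d\le0$.

List the zeros of $D$ in $[0,V]$ with multiplicity. If $D$ is positive immediately to the right of $V$, append one further copy of $V$. Call the list $y_1\le\dots\le y_p$. We have $p\le q+1$, because when $V$ is appended, either $d\le0$ or $D$ has a zero beyond $V$.

Put $P(v)=\prod_j(v-y_j)$. Dividing $D$ by the factors for its zeros in $[0,V]$ leaves a function of constant sign on $[0,V]$, namely the sign of $D$ just to the right of $V$. In both cases, then, $DP\le0$ on $[0,V]$, and $P$ vanishes at every zero of $D$ there. It follows that
\begin{equation}
P\ge0\ \text{ on }\supp\tilde\mu,\qquad P\le0\ \text{ on }\supp\mu. \label{e:P}
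\end{equation}
In particular $P(t(\mu))\le0$, so $p\ge1$ and $y_p\ge t(\mu)$.

\emph{The bound.} Apply Lemma \ref{l:int} to these nodes and $\tau_1,\dots,\tau_{p-1}$. By Equation \ref{e:P}, $\int(f-g)\,d\sigma\ge0$. The measure $\sigma$ has mass $1-\theta$ and annihilates each $e^{-\tau_iv}$. Hence
\[
m_k(\tilde\mu)-\theta m_k(\mu)=\int f\,d\sigma\ge\int g\,d\sigma=(1-\theta)g_\infty\ge(1-\theta)\,t(\mu)^k .
\]
The second inequality in Equation \ref{e:main} holds because $t(\mu)^k\ge m_k(\mu)$. \qed

\subsection{Proof of Theorem \ref{t:sharp}}

\subsubsection{The Constant}

Take a single approach time $\tau$ and $c(v)=\gamma(1-e^{-2\tau v})$. The gain is strictly convex in $1-e^{-\tau v}$, so only $0$ and $V$ can be best replies. Choose $\gamma>0$ so that they tie against $\mu=(\delta_0+\delta_V)/2$ at threat $r$. At threat $\tilde r$ they tie when $\tilde\varphi(\tau)=\theta\varphi(\tau)$, that is, when
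\[
1-\tilde x=\frac\theta2-\frac{1-\theta}{e^{\tau V}-1}.
\]
For large $\tau$ this gives $\tilde x\in(0,1)$, and both populations are ESSs by Lemma \ref{l:pot}(ii). Equation \ref{e:main} with $\theta_0$ in place of $\theta$ would say that $1-\tilde x\le\theta_0/2$. Letting $\tau\to\infty$ gives $\theta_0\ge\theta$.

\subsubsection{The Population Averages}

Sufficiency follows by summing Equation \ref{e:main}. For necessity, fix $m\ge1$ and levels $y_0<\dots<y_m$ in $[0,V]$, and let $\mu$ be uniform on them. Let $\rho$ be uniform on $s,2s,\dots,ms$, where $s>0$. Put $z_j=e^{-sy_j}$ and
\[
\kappa=\sum_{j=0}^m\Big(\prod_{l\ne j}\frac{z_l}{z_l-z_j}\Big)\delta_{y_j}.
\]
By Lagrange interpolation evaluated at $z=0$, the signed measure $\kappa$ has mass one and its transform vanishes on $\supp\rho$.

For $\theta<1$ close to one, $\tilde\mu=\theta\mu+(1-\theta)\kappa$ is a probability distribution. Its function $B$ at threat $r\theta^{-(N-1)}$ equals that of $\mu$ at threat $r$. Use Equation \ref{e:cost} with $C=B_\mu$ and $Y=\{y_0,\dots,y_m\}$. Both distributions are then ESSs by Lemma \ref{l:pot}(ii), so the hypothesis gives $\int f\,d\kappa\ge\int f\,d\mu$. Multiplying by $s^m$ and letting $s\to0$ gives
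\[
\sum_j\frac{f(y_j)}{\prod_{l\ne j}(y_j-y_l)}\ge0 .
\]
So $f-f(0)$ and all its forward differences are non-negative. Bernstein's theorem on absolutely monotonic functions \cite[Chapter IV]{widder} states that such a continuous function is, on $[0,V)$, a power series with non-negative coefficients. Continuity and monotone convergence extend the expansion to $V$.

\subsubsection{The Benefit Functions}

Put $Q(\sigma)=\iint R(u+v)\,\sigma(du)\sigma(dv)$. We use the representation of negative definite functions on $[0,\infty)$ \cite[Section 4.4]{bcr}. In the bounded continuous case it states that if $Q(\sigma)\ge0$ for all finitely supported $\sigma$ of mass zero, then $R(0)-R(S)=\int(1-e^{-\tau S})\rho(d\tau)$ for a finite positive measure $\rho$ on $(0,\infty)$. As $R(0)=1$ and $R(\infty)=0$, this would give Equation \ref{e:scan}. Hence $Q$ is negative at some measure of mass zero on a finite set $Y$. Let $V=\max Y$.

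Minimise $Q(\nu-\mu)$ over pairs of distributions on $Y$, choosing a minimiser with the fewest atoms in total. The minimum is negative. Put $D(v)=\int R(u+v)(\nu-\mu)(du)$. The first-order conditions place $\nu$ on the minimisers of $D$ in $Y$, and $\mu$ on the maximisers. These sets are disjoint because $\int D\,d(\nu-\mu)<0$.

Let $\sigma\ne0$ have mass zero and be supported in $\supp\nu$. Then $Q(\nu+s\sigma-\mu)=Q(\nu-\mu)+s^2Q(\sigma)$, so $Q(\sigma)\ge0$. Equality would allow us to increase $s$ until an atom disappeared. Thus $Q(\sigma)>0$, and the same holds on $\supp\mu$.

Take $N=2$, and compute $B_\mu$ and $B_\nu$ at threats $r_\mu$ and $r_\nu$. When both threats equal one, $B_\mu-B_\nu$ is $D$ plus a constant. For any threats close to one there is therefore a number $d$ with $B_\mu>B_\nu+d$ on $\supp\mu$ and $B_\mu<B_\nu+d$ on $\supp\nu$. Apply Equation \ref{e:cost} to $C=\max(B_\mu,B_\nu+d)$ and the union of the two supports. The best replies to each distribution are exactly its own support.

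For a mutant distribution $\chi\ne\mu$, the integral in Equation \ref{e:ess} equals
\[
\int G_\mu\,d(\mu-\chi)+\epsilon\,r_\mu\,Q(\chi-\mu).
\]
Either the first term is positive, or $\chi$ is supported in $\supp\mu$, the first term vanishes and the second is positive. So $\mu$ is an ESS, and likewise $\nu$. They differ in some moment. Assigning the lower threat to the one with the larger moment completes the proof. \qed

\section{Supplementary Information - Detailed Analysis for Group Size}

\subsection{Proof of Theorem \ref{t:any}}

We add rare classes with low vigilance that make the incentives identical at all group sizes, and then perturb the environment to make each population the unique equilibrium. Let $K$ be the number of levels in the union of the supports of the $\nu_N$, and put $J=2K+1$.

\subsubsection{Choosing the Predators}

For $j=1,\dots,J$ put $z_j(\tau)=e^{-\tau L^j}$, with $L$ large, and let $g=\sum_jz_j$. For $j<l$ and $\tau\ge0$ we have $0\le z_l-z_jz_l\le\tau L^je^{-\tau L^l}\le1/L$. So, uniformly in $\tau\ge0$,
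\[
\frac{g^2}2+\frac1{16}-\sum_j\big(j-\tfrac12\big)z_j=\frac1{16}-\frac12\sum_jz_j(1-z_j)+O(1/L).
\]
As $L\to\infty$, this tends to $1/16$ at $\tau=L^{-j-1/2}$ for $0\le j\le J$, and to $-1/16$ at $\tau=L^{-j}\log2$ for $1\le j\le J$. Fix $L$ so that its signs alternate at these $2J+1$ points. They still alternate after we subtract $\xi\tau\sum_j(-1)^jz_j$ with $\xi>0$ small. Hence there are distinct $\tau_1,\dots,\tau_{2J}>0$ with
\begin{equation}
\frac{g(\tau_i)^2}2+\frac1{16}=\sum_j\Big(j-\tfrac12+(-1)^j\xi\tau_i\Big)z_j(\tau_i). \label{e:zeros}
\end{equation}
Let $\rho$ be uniform on these approach times.

\subsubsection{Matching Incentives Across Group Sizes}

Define $F:\mathbb R^{2J}\to\mathbb R^{2J}$ by $F_i(p,y)=\sum_{j=1}^Jp_je^{-\tau_iy_j}$. By (Z1), its Jacobian is invertible whenever the $p_j$ are non-zero and the $y_j$ are distinct. For small $s$, the inverse function theorem gives smooth $p(s),y(s)$ with $p_j(0)=1$, $y_j(0)=L^j$ and
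\[
F_i(p(s),y(s))=\frac{e^{sg(\tau_i)}-1}s+\frac s{16}.
\]
Differentiating at $s=0$ and comparing with Equation \ref{e:zeros} gives $y_j'(0)=-(-1)^j\xi$. Choose $s_*\in(0,1)$ so small that on $[0,s_*]$ the $p_j$ are positive, and the $y_j$ are strictly monotone, in alternating directions, with disjoint ranges in $(0,\infty)$.

For $N=2,\dots,M$ put $s_N=s_*/(N-1)$ and
\[
\pi_N=\Big(\frac{w_0}{r_N}\Big)^{1/(N-1)}\Big[\Big(1-\frac{s_N^2}{16}\Big)\delta_0+s_N\sum_jp_j(s_N)\,\delta_{y_j(s_N)}\Big],
\]
where $w_0>0$ is so small that every $\pi_N$ has mass less than $\epsilon$. The measure in brackets has transform $e^{s_Ng(\tau_i)}$ at $\tau_i$. Therefore
\[
r_N\,\varphi_{\pi_N}(\tau_i)^{N-1}=w_0\,e^{s_*g(\tau_i)}=:w_i
\]
does not depend on $N$.

Call the points $y_j(s_N)$ \emph{low levels}, and label each by its $N$. From left to right, the labels form $J$ blocks that alternate between the orders $M,\dots,2$ and $2,\dots,M$. Consequently:
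\begin{itemize}
\item[($*$)] For each $N<M$, the labels pass between $\{2,\dots,N\}$ and $\{N+1,\dots,M\}$ exactly $J$ times.
\end{itemize}

\subsubsection{Adding the Targets}

We work on $[0,\Lambda V]$, with $\Lambda$ large, and let $\nu_N^\Lambda$ be the image of $\nu_N$ under $v\mapsto\Lambda v$. Dividing all levels by $\Lambda$ and multiplying all approach times by $\Lambda$ will return us to $[0,V]$. Consider the measures
\[
\mu_N=\pi_N(\{0\})\,\delta_0+\sum_jp_j\delta_{y_j}+\Big(1-\pi_N(\{0\})-\sum_jp_j\Big)\nu_N^\Lambda ,
\]
with $(p,y)$ near the masses and positions of the positive atoms of $\pi_N$. We wish to solve
\begin{equation}
r_N\,\varphi_{\mu_N}(\tau_i)^{N-1}=W_{N,i},\qquad i=1,\dots,2J. \label{e:W}
\end{equation}
The target enters only through the numbers $u_{N,i}=\varphi_{\nu_N}(\Lambda\tau_i)$, which tend to zero as $\Lambda\to\infty$. When $u_{N,i}=0$ and $W_{N,i}=w_i$, the atoms of $\pi_N$ give a solution with invertible Jacobian. The implicit function theorem gives a continuous solution for all $(u,W)$ in a neighbourhood.

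Shrink this neighbourhood so that the masses and low levels stay positive, the low levels keep their order, and the coefficient of $\nu_N^\Lambda$ exceeds $1-\epsilon$. Fix $\Lambda$ so large that $(u,w)$ lies in the neighbourhood and the $K$ target levels lie to the right of all low levels. For now take $W_{N,i}=w_i$.

\subsubsection{Choosing the Cost}

Let $U$ be the span of the $2J$ functions $1-e^{-\tau_iv}$. For each $N<M$, choose a non-zero $h_N\in U$ with a zero in each of the $J$ gaps counted in ($*$), and a double zero at each target level. This is possible because there are only $J+2K=2J-1$ linear conditions. Together with $v=0$, these zeros exhaust the bound in (Z1). So there are no others, and those in the gaps are simple. After a choice of sign, $h_N$ is positive at low levels with label greater than $N$ and negative at the other low levels.

Put $H_2=0$ and $H_{N+1}=H_N+h_N$. At a low level with label $N$, the function $H_N$ is strictly larger than all the others. Every $H_N$ vanishes at zero, and vanishes with its derivative at the target levels.

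There is a smooth function $H\ge\max_NH_N$ on $[0,\Lambda V]$ that equals $H_N$ near each low level with label $N$, and that vanishes at zero and at the target levels. To build it, use a partition of unity to join $H_N$ near those low levels, $A(v-y)^2$ near each target level $y$, and $Av$ elsewhere, with $A$ a large constant.

Write $H_N=\frac1{2J}\sum_i\beta_{N,i}(1-e^{-\tau_iv})$. Now solve Equation \ref{e:W} with $W_{N,i}=w_i+\zeta\beta_{N,i}$ for small $\zeta>0$. By continuity, the low levels with label $N$ remain where $H=H_N$ and $H_N$ is strictly largest. The target levels do not move. By Equation \ref{e:B},
\[
B_{\mu_N}=B+\zeta H_N,\qquad B(v)=\frac1{2J}\sum_iw_i(1-e^{-\tau_iv}).
\]
Define
\[
c(v)=B(v)+\zeta H(v)+\zeta\,v\prod_y(v-y)^2,
\]
where the product runs over the target levels and the new low levels of all the $\mu_N$. We have $B'>0$ and $B''<0$ on the compact interval, and the first two derivatives of $c-B$ are $O(\zeta)$. So for small $\zeta$, $c$ is a smooth, strictly concave cost curve.

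Finally, $G_{\mu_N}=\zeta\big(H_N-H-v\prod_y(v-y)^2\big)\le0$. Equality holds exactly at zero, at the $J$ low levels with label $N$, and at the $K$ target levels. Thus $\mu_N$ is an equilibrium with $1+J+K\le2J+1$ best replies. By Lemma \ref{l:pot}(ii) it is an ESS. \qed

\subsection{Proof of Theorem \ref{t:lc}}

Both conclusions are preserved by weak limits, so we may assume that $\rho$ is regular. An ESS then exists at every threat, and by Theorem \ref{t:threat} it suffices to treat $\tilde r=r$.

\subsubsection{At Most Two Classes}

The function $B_\mu'$ is a positive mixture of more than one exponential, so it is strictly log-convex. Hence $\log B_\mu'-\log c'$ is strictly convex. It follows that $G_\mu$ is strictly increasing, then strictly decreasing, then strictly increasing, where some of these stretches may be absent. It has at most one maximiser below $V$. So $\mu=(1-x)\delta_a+x\delta_V$ with $a<V$, and similarly $\tilde\mu=(1-\tilde x)\delta_{\tilde a}+\tilde x\delta_V$.

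\subsubsection{Comparing Group Sizes}

We may assume that $\tilde\mu\ne\mu$ and $x<1$, since otherwise there is nothing to prove. Put $n=N-1$, $\tilde n=\tilde N-1$ and $\Delta=\tilde G-G$. Then
\[
\Delta'(v)=r\int\tau e^{-\tau v}\big(\tilde\varphi^{\tilde n}-\varphi^n\big)\rho(d\tau),
\]
and the two equilibrium conditions give
\begin{equation}
\Delta(\tilde v)\ge\Delta(v)\quad\text{for all }\tilde v\in\supp\tilde\mu,\ v\in\supp\mu. \label{e:rev}
\end{equation}

\emph{We cannot have $\tilde\varphi\le\varphi$ on all of $(0,\infty)$.} Suppose that we do. Then $\tilde\mu\ne\delta_0$, since otherwise $\mu=\delta_0$ too. So $\tilde\varphi<1$, and $\Delta$ is strictly decreasing. Equation \ref{e:rev} places $\supp\tilde\mu$ weakly to the left of $\supp\mu$. Then $\tilde\varphi\ge\varphi$, so $\tilde\mu=\mu$, a contradiction.

\emph{We have $\tilde x\le x$.} Suppose that $\tilde x>x$. By the previous paragraph, $\tilde x<1$ and $\tilde a<a$. Equation \ref{e:rev} gives
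\begin{equation}
\Delta(a)\le\min\{\Delta(\tilde a),\Delta(V)\},\qquad\tilde a<a<V. \label{e:dip}
\end{equation}
Put $\ell(\tau)=\tilde n\log\tilde\varphi-n\log\varphi$. Let $Z=e^{-\tau v}/\varphi(\tau)$ with $v$ drawn from $\mu$, and define $\tilde Z$ similarly. Both have mean one, and differentiation gives
\[
\tau\ell'(\tau)=\ell(\tau)+\tilde n\,\mathbb E[\tilde Z\log\tilde Z]-n\,\mathbb E[Z\log Z].
\]
At a positive zero of $\ell$ we have $\tilde\varphi=\varphi^{n/\tilde n}>\varphi$. The lower value $\tilde z=e^{-\tau V}/\tilde\varphi$ of $\tilde Z$ is therefore below $z=e^{-\tau V}/\varphi<1$. Its upper value $1+\tilde x(1-\tilde z)/(1-\tilde x)$ is above the upper value $1+x(1-z)/(1-x)$ of $Z$. Bounding the strictly convex function $u\log u$ by its chord between the two values of $\tilde Z$ gives $\mathbb E[\tilde Z\log\tilde Z]>\mathbb E[Z\log Z]\ge0$.

Thus $\ell'>0$ at every positive zero of $\ell$. If there is no such zero, $\Delta$ is strictly monotone. Otherwise there is exactly one, $\tau_0$, at which $\tilde\varphi^{\tilde n}-\varphi^n$ passes from negative to positive. Differentiating under the integral shows that $e^{\tau_0v}\Delta'(v)$ is then strictly decreasing, so $\Delta'$ has at most one zero and can only pass from positive to negative. Both cases contradict Equation \ref{e:dip}.

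\emph{The moments.} If $\tilde a\le a$, then $\tilde x\le x$ gives the result directly. Suppose that $\tilde a>a$. If $m_1(\tilde\mu)\ge m_1(\mu)$, the positive measure $\mu-\tilde x\delta_V$ has mass $1-\tilde x$ and centre of mass at most $\tilde a$. Jensen's inequality then gives $\tilde\varphi\le\varphi$, which we have excluded. So $m_1(\tilde\mu)<m_1(\mu)$. Let $h$ be the increasing affine function that agrees with $v^k$ at $a$ and $V$. As $\tilde\mu$ is supported in $[a,V]$,
\[
m_k(\tilde\mu)\le h\big(m_1(\tilde\mu)\big)\le h\big(m_1(\mu)\big)=m_k(\mu).
\]
This completes the proof. \qed

\end{document}
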